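# Reusing Samples Does Not Improve the Worst-Case Residual in Distributed Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how small the residual of a distributed root-finding problem can be made from $N$ independent noisy operators. The true operators are $L$-Lipschitz, the noisy ones are bounded by $L(\|\theta\|+\sigma)$, and the average operator is 1-point strongly monotone, with condition number $\kappa$, around a root of norm at most $\sigma$. In the worst case over the dimension, every estimator has mean-squared residual $\Omega(L^2\sigma^2\min\{\kappa/N,1/\sqrt N\})$. This bound is information-theoretic: the estimator receives every noisy operator as a whole function and may compute without limit. An extragradient method that evaluates each sample once matches the bound in $\mathcal O(\kappa\log N)$ rounds, provided each agent holds at least two samples per round. The same construction shows that $\Omega(\varepsilon^{-4})$ samples, and not merely oracle calls, are necessary for Minty problems and for smooth nonconvex optimization with bounded gradient variance. It also gives a tight excess-risk bound under the Polyak–Łojasiewicz condition. The hard instances have very large dimension, and only their true operators are uniformly Lipschitz.**

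## I. Introduction

Suppose $M$ agents are connected to a server, and agent $i$ holds $R$ independent noisy versions $G_i(\cdot,o)$ of an operator $\bar G_i:\mathbb R^d\to\mathbb R^d$. Together they have $N=MR$ samples with which to solve $\bar G(\theta^\star)=0$, where $\bar G$ is the average operator. We judge an estimate by how well it satisfies this equation:

$$\boxed{\text{Make } \mathbb E\|\bar G(\hat\theta)\|^2 \text{ small, where } \bar G:=\frac1M\sum_{i\in[M]}\bar G_i.}\tag{1}$$

The residual in (1) is the gradient norm in optimization and the fixed-point error in a fixed-point problem.

Zhu, Mitra, and Heath [1] study this setting under weak assumptions. They require Lipschitzness of the true operators only, and strong monotonicity of $\bar G$ only with respect to the point $\theta^\star$. Their algorithm `DisSACC` averages a batch of samples into a refined operator, evaluates it once, and discards it. After $\mathcal O(\kappa^2\log N)$ rounds, their distance bound and Lipschitzness give

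$$\mathbb E\|\bar G(\hat\theta)\|^2\le \mathcal O\left(L^2\sigma^2\,\frac{\kappa^2\log N}{N}\right).\tag{2}$$

A refined operator, however, is an entire function. One could evaluate it many times, or pool all the data and search the whole space. The statistical error at any fixed point of norm at most $\sigma$ is only $\mathcal O(L^2\sigma^2/N)$. For monotone operators, this level is attainable up to logarithms [8], [9]. This leads to our question: *Under 1-point monotonicity, what is the best residual that $N$ samples allow, and how much does a method lose by communicating rarely and using each sample once?*

Our **contributions** answer this question for dimension-free guarantees.

1. Every estimator has worst-case mean-squared residual $\Omega(L^2\sigma^2\min\{\kappa/N,1/\sqrt N\})$, even with unlimited communication and unlimited evaluations of each sample (Theorem 1).
2. A method that evaluates each sample once attains this rate in $\mathcal O(\kappa\log N)$ rounds, if $R$ is at least twice the number of rounds (Theorem 2).
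3. With bounded gradient variance, the rates of stochastic gradient descent (SGD) for smooth nonconvex and Polyak–Łojasiewicz (PL) objectives are optimal among all estimators. So is the $\varepsilon^{-4}$ sample bound for Minty problems (Theorem 3).

The main ingredient is a random function with two properties. At every fixed point, its gradient is almost exactly the true gradient. Yet complete knowledge of the function advances an estimator by at most one step along a hidden chain.

**Related Works.** Three lines of research are relevant.

*Distributed stochastic approximation (SA).* Linear speedups are established in [3] for identical agents and in [1], [2], [4] for heterogeneous ones. Round lower bounds for federated variational inequalities in an oracle model appear in [5].

*Small residuals.* With noise variance $\nu^2$, the statistical cost of residual $\varepsilon$ is $\tilde{\mathcal O}(\nu^2/\varepsilon^2)$ for convex problems [6], [7] and for monotone ones [8], [9]. The standard upper bounds are of order $\varepsilon^{-4}$ under the Minty condition [10] and for nonconvex objectives [11]. Foster et al. [7] distinguish *oracle complexity*, which charges for evaluations, from *sample complexity*, where each sample function is revealed in full. They determine both, up to logarithms, in the convex case.

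*Lower bounds.* The closest result is the $\Omega(\varepsilon^{-4})$ oracle bound of Arjevani et al. [14] for nonconvex optimization, which builds on the chains of [13]. A deterministic oracle bound for PL functions is given in [15]. These arguments count rounds of evaluations and do not apply when evaluations are free. To our knowledge, no $\varepsilon^{-4}$ lower bound on samples was known. We borrow chains from [13], [14], direct sums from finite-sum lower bounds [16], and random masks from overfitting examples [17], [18]. One-time pads were used in lower bounds for adaptive data analysis [19], [20]. The new element is an arrangement of pads under which no sample can help to unlock itself.

## II. Problem Formulation

Agent $i$ draws $R$ I.I.D. observations from an unknown distribution, and $\bar G_i(\theta)=\mathbb E[G_i(\theta,o)]$. Norms are Euclidean. We adopt the assumptions of [1] and additionally allow $\mu=0$.

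**Assumption 1** (Lipschitzness and growth). *Each $\bar G_i$ is $L$-Lipschitz, and $\|G_i(\theta,o)\|\le L(\|\theta\|+\sigma)$ for all $i,\theta,o$.*

**Assumption 2** (1-point monotonicity). *The operator $\bar G$ has a root with $\|\theta^\star\|\le\sigma$, and for some $\mu\in[0,L]$,*

$$\langle\theta-\theta^\star,\bar G(\theta)\rangle\le-\mu\|\theta-\theta^\star\|^2\qquad\forall\theta\in\mathbb R^d.\tag{3}$$

**Assumption 3.** *Different agents have independent observations.*

Write $\kappa=L/\mu\in[1,\infty]$. Inequality (3) with $\mu=0$ is the *Minty condition*.

An *estimator* is any measurable, possibly randomized, map from the $N$ sampled functions to a point $\hat\theta$. It may know $d,L,\mu,\sigma$ and the family from which the problem is chosen. Every distributed algorithm is an estimator. In our hard instances, the observation $o$ is a description of the sampled function, so only its distribution is unknown.

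The letters $c$ and $C$ denote positive universal constants, whose values may change between statements.

## III. Algorithm

The matching upper bound uses a mini-batch version of the extragradient method [21], which we call `DisSEG`. Its one-step analysis is standard; see [10], [22].

**Motivation.** The bound (2) converts distance into residual through Lipschitzness, which is wasteful. An extragradient step instead decreases the squared distance by a multiple of the squared residual, up to noise.

**Core Idea.** We use growing batches to approach $\theta^\star$, and then spread the remaining squared distance over one last epoch of $K$ steps. Set $\alpha=1/(4L)$ and

$$K=\left\lceil\min\{12\kappa,\sqrt N\}\right\rceil,\quad J=1+\max\left\{0,\left\lceil\log_2\frac N{K^2}\right\rceil\right\},\quad H_j=\left\lceil\frac{2^{j-J}R}{8K}\right\rceil.\tag{4}$$

The operation $\mathrm{Avg}(\theta,H)$ takes one round. Each agent evaluates $H$ fresh samples at $\theta$ and uploads their mean, and the server averages the uploads.

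**Algorithm 1** `DisSEG`

1. Initialize $\theta=0$.
2. For each epoch $j=1,\dots,J$, repeat $K$ times:
   - compute $g=\mathrm{Avg}(\theta,H_j)$ and $g'=\mathrm{Avg}(\theta+\alpha g,H_j)$;
   - replace $\theta$ by the projection of $\theta+\alpha g'$ onto the ball of radius $\sigma$.
3. Output the starting point of a uniformly random step of epoch $J$.

**Remark.** *As in `DisSACC`, each sample is evaluated at one point, and each upload is one vector.*

## IV. Main Result and Discussion

**Theorem 1** (Main Result). *Fix $L,\sigma>0$, $\mu\in[0,L]$, and $M,R\ge1$. There are a dimension $d$ and a finite family of problems satisfying Assumptions 1–3 such that every estimator obeys, on at least one of them,*

$$\mathbb E\|\bar G(\hat\theta)\|^2\ge cL^2\sigma^2\min\left\{\frac\kappa{MR},\frac1{\sqrt{MR}}\right\}.\tag{5}$$

*In these problems the agents are identical and every noisy operator is a gradient field.*

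**Theorem 2** (Matching Upper Bound). *Under Assumptions 1–3, if $R\ge4KJ$, then `DisSEG` uses $2KJ$ rounds and at most $R$ samples per agent. In every dimension,*

$$\mathbb E\|\bar G(\hat\theta)\|^2\le CL^2\sigma^2\min\left\{\frac\kappa{MR},\frac1{\sqrt{MR}}\right\},\qquad \mathbb E\|\hat\theta-\theta^\star\|^2\le C\sigma^2\min\left\{\frac{\kappa^2}{MR},1\right\}.\tag{6}$$

For the next result, an estimator receives $N$ I.I.D. differentiable functions $f$ in full. Their mean $F$ has an $L$-Lipschitz gradient and minimum value $F^\star$, and $\mathbb E\|\nabla f(\theta)-\nabla F(\theta)\|^2\le\nu^2$ for all $\theta$.

**Theorem 3** (Sample Complexity of Optimization). *The following statements hold in sufficiently large dimension.*

*(a) Let $\varepsilon\le c\min\{\nu,LD\}$. Consider the problems for which $-\nabla F$ satisfies the Minty condition at a root of norm at most $D$. Guaranteeing $\mathbb E\|\nabla F(\hat\theta)\|\le\varepsilon$ on this class requires*

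$$N\ge c\,L^2D^2\nu^2/\varepsilon^4.\tag{7}$$

*These problems have $F(0)-F^\star\le\Delta:=LD^2/2$. Hence smooth nonconvex optimization requires $\Omega(L\Delta\nu^2/\varepsilon^4)$ samples.*

*(b) Let $N\ge L/\mu\ge C$. Consider the problems satisfying the PL condition $\|\nabla F\|^2\ge2\mu(F-F^\star)$. On one of them, any given estimator has*

$$\mathbb E F(\hat\theta)-F^\star\ge c\,L\nu^2/(\mu^2N).\tag{8}$$

*This holds even if $F(0)-F^\star\le CL\nu^2/(\mu^2N)$.*

We highlight four consequences.

• *No Loss from Single Use.* Bounds (5) and (6) agree up to a constant. In the worst case over the dimension, pooling the raw data and computing without limit does not improve on `DisSEG`.

• *Improved Guarantees.* Compared with (2), the mean-squared residual is smaller by a factor of $\kappa\log N$, and the number of rounds by a factor of $\kappa$. There is no heterogeneity bias.

• *The Price of 1-Point Monotonicity.* Our instances have uniformly bounded variance. Under that noise model, monotone problems admit mean-squared residual $\tilde{\mathcal O}(L^2\sigma^2/N)$ [8], [9]. Assuming monotonicity at one point only therefore costs a factor of $\min\{\kappa,\sqrt N\}$, up to logarithms. In particular, the optimal rate improves linearly in $M$ only once $MR\gtrsim\kappa^2$.

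• *Statistical Optimality of SGD.* The bounds (7) and (8) match the noise terms in the upper bounds of [10]–[12].

**Remark.** *Two restrictions matter. First, the hard instances have roughly triply exponential dimension. Some growth is necessary: minimizing the pooled empirical residual over a net gives $\mathcal O(L^2\sigma^2d\log(2N)/N)$. We do not determine the smallest dimension in which (5) holds. Second, the sampled operators have very large Lipschitz constants, as Assumption 1 permits. Our lower bounds do not cover classes that also restrict these constants.*

## V. Analysis

We construct a hard family with two integer parameters: a chain length $n\ge8$ and a number of copies $m\ge1$. Facts 1–4 concern one copy, and Fact 5 assembles the copies. The theorems follow at the end.

### A. Positions and hidden labels

Let $r,u,Q$ be large integers, to be chosen later. Elements of $[u]$ are called *symbols*. For each level $k\in[n]$, define a set of *positions* $A_k$ and a finite abelian group of *labels* $\mathcal L_k$ by

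$$A_n=\{\emptyset\},\quad A_{k-1}=(A_k\times[u])^r,\qquad \mathcal L_n=\mathbb Z_Q,\quad \mathcal L_{k-1}=\mathbb Z_Q\times\mathcal L_k^r.$$

Each position is thus a word of symbols. Write $s\in b$ if the symbol $s$ occurs anywhere in $b$. Let $w$ be the largest word length, which depends only on $n$ and $r$. Let $A=\sum_k|A_k|$, which does not depend on $Q$. Expectations over positions are uniform.

The *secret* $\omega$ consists of independent uniform variables:

- a tag $\tau(b)\in\mathbb Z_Q$ for every position $b$;
- a pad $\pi(b,s)\in\mathcal L_k$ for every $k\ge2$, $b\in A_k$, and $s\in[u]$.

The *true label* of the position at level $n$ is its tag. The true label of any other position $a=(a_1,\dots,a_r)$ is

$$v(a)=(\tau(a),\pi(a_1),\dots,\pi(a_r)).$$

A sample with symbol $s$ will disclose the true labels of level 1 and the ciphertexts

$$\chi_s(b)=v(b)+\pi(b,s),\qquad b\in A_k,\quad k\ge2,\quad s\notin b.\tag{9}$$

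The pad for $\chi_s(b)$ is stored only at positions containing $s$, and these are the positions for which $s$ gives no ciphertext. The next fact shows that such positions are nevertheless representative of their level.

**Fact 1** (Sampling). *For $f:A_{k-1}\to[0,1]$, let $g(b,s)=\frac1r\sum_{j=1}^r\mathbb E_a[f(a)\mid a_j=(b,s)]$. For uniform $(b,s)$, the variable $g$ has mean $\mathbb Ef$ and variance at most $1/(4r)$.*

*Proof.* The mean is immediate. Put $f_j(e)=\mathbb E[f\mid a_j=e]-\mathbb Ef$. The functions $f_j(a_j)$ are projections of $f-\mathbb Ef$ onto mutually orthogonal subspaces. Hence $\sum_j\mathbb Ef_j^2\le1/4$. By convexity, $\mathrm{Var}(g)\le\frac1r\sum_j\mathbb Ef_j^2$. □

**Fact 2** (One Level per Symbol). *Let $S\subseteq[u]$ and $a\in A_k$ with $k\ge|S|+2$. Given all labels of level 1 and all ciphertexts (9) with $s\in S$, the tag $\tau(a)$ is uniform.*

*Proof.* The given data are a group homomorphism of the uniform variable $\omega$. It suffices to find an element of its kernel with $\tau(a)=1$.

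Set $\tau(a)=1$ and all other tags to zero. Set $\pi(b,s)=0$ for positions $b$ at levels greater than $k$. Then, for $j=k,k-1,\dots,2$ and $b\in A_j$, set

$$\pi(b,s)=\begin{cases}-v(b),& s\in S\text{ and }s\notin b,\\0,&\text{otherwise.}\end{cases}$$

This is well defined, since labels at level $j$ use only pads indexed by level $j+1$. All the given ciphertexts vanish.

We claim that a position at level $j\le k$ with a nonzero label contains at least $k-j$ distinct symbols of $S$. This is trivial for $j=k$. A nonzero label at level $j-1$ requires a component $(b,s)$ with $v(b)\ne0$, $s\in S$, and $s\notin b$. This supplies one more distinct symbol and proves the claim. Since $k-1>|S|$, all labels at level 1 vanish. □

### B. The true function

The parameter is an array $\theta=(\theta_k(b,\ell))$, indexed by $k\in[n]$, $b\in A_k$, and $\ell\in\mathcal L_k$. Its norm is

$$\|\theta\|^2=\sum_k\mathbb E_{b\in A_k}\sum_\ell\theta_k(b,\ell)^2.$$

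A fixed rescaling identifies this space with a standard Euclidean space. The *true coordinates* $x=x(\theta)$ are $x_k(b)=\theta_k(b,v(b))$, with norm $\|x\|^2=\sum_k\mathbb E_bx_k(b)^2$. Gradients refer to these inner products. Let $P$ be the projection onto the true coordinates. Let $\theta^\circ$ equal 1 on the true coordinates and 0 elsewhere, so that $\|\theta^\circ\|^2=n$.

Define scalar functions by $\lambda(0)=\phi(0)=0$ and

$$\lambda'(t)=4(\min\{t,1-t\})_+,\qquad \phi'(t)=-(\min\{2t,1,2-t\})_+.$$

Put $\psi(t)=\lambda(2t)$ and $V(t)=t^2/2+\phi(t)$. The following properties are immediate.

- We have $0\le\lambda(t)\le\min\{1,2t^2\}$ and $1-\lambda(t)\le2(1-t)_+$.
- We have $0\le\psi'\le4$, and $\psi(t)=1$ for $t\ge1/2$.
- We have $|\phi|\le5/4$ and $|\phi'(t)|\le\min\{1,2|t|\}$.
- We have $V'(t)\le-\lambda'(t)/4$ for $t\le1$, and $V'(t)\ge t-1$ for $t\ge1$. Also $V'(1)=0$ and $V(1)=-1/4$.

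The progress at level $k$ is $y_k=\mathbb E_b\lambda(x_k(b))$, with $y_0=1$. Set

$$z_k(b)=\big(\psi(y_{k-1})-x_k(b)\big)_+,\qquad U_1(x)=\sum_k\mathbb E_b\phi(x_k(b)),\qquad U_2(x)=\frac{\sqrt{1+\|z\|^2}}{32}.$$

Let $\rho=10\sqrt n$ and $\zeta(\theta)=1-\lambda(\|\theta\|/\rho-1)$. This cutoff equals 1 for $\|\theta\|\le\rho$ and 0 for $\|\theta\|\ge2\rho$. The true function of one copy is

$$\Phi(\theta)=\tfrac12\|\theta\|^2+\bar U_1(\theta)+\bar U_2(\theta),\qquad \bar U_j(\theta):=\zeta(\theta)U_j(x(\theta)).\tag{10}$$

**Fact 3** (Geometry). *The gradient $\nabla\Phi$ is $C$-Lipschitz and vanishes at $\theta^\circ$. With $e=\theta-\theta^\circ$,*

$$\min\left\{\langle\nabla\Phi(\theta),e\rangle,\ \|\nabla\Phi(\theta)\|^2\right\}\ge\frac cn\|e\|^2.\tag{11}$$

*Moreover, suppose that $\|\theta\|>\rho$, or that $y_k<1/2$ for all $k>n/2$. Then $\|\nabla\Phi(\theta)\|^2\ge c$ and $\Phi(\theta)-\Phi(\theta^\circ)\ge cn$.*

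*Proof.* Let $p=z/\sqrt{1+\|z\|^2}$ and $\bar p_k=\mathbb E_bp_k(b)\in[0,1]$, with $\bar p_{n+1}=0$. Differentiation gives

$$(\nabla U_2)_k(b)=\tfrac1{32}\left[-p_k(b)+\psi'(y_k)\,\lambda'(x_k(b))\,\bar p_{k+1}\right].\tag{12}$$

Thus $\|\nabla U_2\|\le1$, while $\|\nabla U_1\|\le\sqrt n$. We also record the pointwise bounds

$$|(\nabla U_1)_k(b)|\le2|x_k(b)|,\qquad |(\nabla U_2)_k(b)|\le|x_k(b)|+y_{k-1}.\tag{13}$$

The map $x\mapsto z$ is 9-Lipschitz, and $z\mapsto p$ is 1-Lipschitz. The product in (12) has three bounded factors. Between two points $x,x'$, they change by at most $C\|x_k-x_k'\|$, $C\|x_k-x_k'\|$, and $\|p_{k+1}-p'_{k+1}\|$, respectively. Summing squares over $k$ shows that $\nabla U_2$ is $C$-Lipschitz. The same is clear for $\nabla U_1$.

For $\|\theta\|\le2\rho$, we have $|U_1|\le5n/4$ and $0\le U_2\le\sqrt n$. Also $\|\nabla\zeta\|\le2/\rho$, and $\nabla\zeta$ is $C/\rho^2$-Lipschitz. The product rule shows that $\nabla\Phi$ is $C$-Lipschitz, with $\|\nabla\bar U_1\|\le2\sqrt n$ and $\|\nabla\bar U_2\|\le2$.

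Suppose $\|\theta\|>\rho$. Then $\|e\|\ge9\sqrt n$ and $\|\nabla\Phi-e\|\le4\sqrt n\le\|e\|/2$. In addition, $\Phi(\theta)\ge48n$ and $\Phi(\theta^\circ)<0$. All the inequalities follow in this case.

Now suppose $\|\theta\|\le\rho$. Then $\|e\|^2\le121n$ and

$$\Phi(\theta)=\tfrac12\|\theta-P\theta\|^2+\sum_k\mathbb E_bV(x_k(b))+U_2(x).\tag{14}$$

In particular, $\nabla\Phi(\theta^\circ)=0$. By (12), the gradient at a true coordinate is at most $-p_k(b)/32$ when $x_k(b)\le1$. When $x_k(b)\ge1$, it is at least $x_k(b)-1$, and $p_k(b)=0$. Since $(1-x)_+\ge z\ge p$, both quantities on the left of (11) are at least

$$\|\theta-P\theta\|^2+\|(x-1)_+\|^2+\|p\|^2/1024.\tag{15}$$

If all $y_k\ge1/2$, then $z=(1-x)_+$ and $\|p\|^2\ge\|z\|^2/(122n)$, which gives (11).

Otherwise, take the first $k$ with $y_k<1/2$. Then $z_k=(1-x_k)_+$, so $1/2<1-y_k\le2\|z_k\|$. Hence $\|p\|^2\ge1/17$, and (15) is at least a constant. This gives (11) and the constant gradient bound.

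Finally, $V(t)-V(1)\ge(1-\lambda(t))/4$, and $U_2$ is smallest at $x\equiv1$. By (14), $\Phi(\theta)-\Phi(\theta^\circ)\ge\frac14\sum_k(1-y_k)$, which proves the last claim. □

### C. The sample functions

A sample must approximate $\nabla\Phi$ without identifying the true labels. We use a mask and a readout.

The *mask* $W$ is a random diagonal projection. It keeps every true coordinate, and keeps each other coordinate independently with probability $\beta$.

For a symbol $s$, define nonnegative *hints* $h_k(b,\ell)$ as functions of $\theta$. At level 1, set $h_1(b,\ell)=\mathbf 1\{\ell=v(b)\}$. For $k\ge2$, set $h_k(b,\cdot)=0$ if $s\in b$. If $s\notin b$, set

$$h_k(b,\ell)=\frac1r\sum_{j=1}^r\mathbb E_{a\in A_{k-1}}\Bigg[\sum_{\ell':\ \ell'_j=\chi_s(b)-\ell}\theta_{k-1}(a,\ell')^2\ \Bigg|\ a_j=(b,s)\Bigg].\tag{16}$$

Here $\ell'=(\ell'_0,\ell'_1,\dots,\ell'_r)$, with $\ell'_0$ the tag component. In words, each candidate label at the previous level decrypts $\chi_s(b)$ and votes for the result.

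Fix $\delta\in(0,1)$. At a position $b\in A_k$, abbreviate $t=\theta_k(b,\cdot)$ and $h=h_k(b,\cdot)$. The *readout* $X^s(\theta)$ has the following value at that position:

$$\hat x=\frac1Z\sum_\ell(t_\ell^2+\delta^2h_\ell)\,t_\ell,\qquad Z=\delta^3+\sum_\ell(t_\ell^2+\delta^2h_\ell).\tag{17}$$

Let $X^0$ be the same map with all hints set to zero. Define

$$\hat U_1(\theta)=\zeta(\theta)U_1(X^0(W\theta)),\qquad \hat U_2(\theta)=\zeta(\theta)U_2(X^s(W\theta)).\tag{18}$$

The function $\hat U_1$ is determined by $W$. The function $\hat U_2$ is determined by $W$, $s$, the labels of level 1, and the ciphertexts $\chi_s$.

**Fact 4** (Accuracy at Every Fixed Point). *Given $n$ and $\eta>0$, one can choose $r,u,\delta,\beta$ so that the following holds for all $Q$, $\omega$, and $\theta$. Every realization satisfies $\|\nabla\hat U_1\|\le C\sqrt n$ and $\|\nabla\hat U_2\|\le C$. For uniform $s$ independent of $W$,*

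$$\mathbb E\|\nabla\hat U_j(\theta)-\nabla\bar U_j(\theta)\|^2\le\eta^2,\qquad j=1,2.\tag{19}$$

*Proof.* Because of the cutoff, we may assume $\|\theta\|\le2\rho$. Write $X$ for either readout.

*Step 1: bounds for every realization.* We have $|\hat x|\le\|t\|_\infty$, so $\|X(\theta)\|\le\|\theta\|$. The partial derivatives of (17) are

$$\frac{\partial\hat x}{\partial t_\ell}=\frac{t_\ell^2+\delta^2h_\ell+2t_\ell(t_\ell-\hat x)}Z,\qquad \frac{\partial\hat x}{\partial h_\ell}=\frac{\delta^2(t_\ell-\hat x)}Z.\tag{20}$$

Thus $\|\nabla_t\hat x\|_2\le5$. Since $Z\ge2\delta^{3/2}\|t\|_2$, we also have $\|\nabla_h\hat x\|_\infty\le\sqrt\delta$.

Every block satisfies $\|\theta_k(a,\cdot)\|_2\le\sqrt A\|\theta\|$. Hence (16) is a quadratic map into $\ell_1$ whose bilinear form has norm at most $A$.

Split the Jacobian of $X$ into the part with hints held fixed and the part acting through the hints. The first has norm at most 5. The second has norm at most $\epsilon_1:=4A\rho\sqrt{n\delta}$. We will take $\epsilon_1\le1$. The claimed bounds then follow from the estimates on $U_1,U_2,\zeta$ in Fact 3.

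*Step 2: accuracy at $P\theta$.* At this argument, both $t$ and $h$ are supported on the true label. Denote their values there by $x_k(b)$ and $\bar h$. Then

$$Z=\delta^3+x_k(b)^2+\delta^2\bar h,\qquad |\hat x-x_k(b)|=|x_k(b)|\,\delta^3/Z\le\delta^{3/2}.$$

By (20), $\nabla_t\hat x$ is also supported on the true label, where it differs from 1 by at most $\delta^3/Z$.

It follows that $|U_j(X(P\theta))-U_j(x)|\le n\delta^{3/2}$. Using (13) and the Lipschitzness of $\nabla U_j$, we also obtain

$$\|\nabla(U_j\circ X)(P\theta)-\nabla(U_j\circ x)(\theta)\|^2\le Cn(\delta^3+\epsilon_1^2)+C\,\mathbf 1\{j=2\}\sum_k\mathbb E_b\left(\frac{y_{k-1}\delta^3}Z\right)^2.\tag{21}$$

To bound the last sum, put $y=y_{k-1}$; terms with $y=0$ vanish. If $\bar h\ge y/4$, then $y\delta^3/Z\le4\delta$. This always applies at level 1.

For $k\ge2$, apply Fact 1 to $f=\lambda(x_{k-1})$, whose mean is $y$. If $s\notin b$, then $\bar h\ge g(b,s)/2$. Chebyshev's inequality gives $y^2\,\mathbb P(g<y/2)\le1/r$, and $\mathbb P(s\in b)\le w/u$. Since $\delta^3/Z\le1$,

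$$\mathbb E_{b,s}\left(y\delta^3/Z\right)^2\le16\delta^2+1/r+w/u.$$

Choose $r$ large, then $u$ large, and then $\delta$ small. This makes the value error and the expectation of (21) as small as desired, uniformly in $Q,\omega,\theta$.

*Step 3: replacing $P$ by $W$.* On the ball of radius $2\rho$, the numerator and denominator in (17), and their first two derivatives in $\theta$, are bounded independently of $Q$. This follows from $\|t\|_\infty\le\|t\|_2$ and the $\ell_1$ bound on the hints in Step 1. Since $Z\ge\delta^3$, both $U_j\circ X$ and its gradient are Lipschitz there, with constants depending only on $n,r,u,\delta$.

Now $\mathbb E\|W\theta-P\theta\|^2\le4\rho^2\beta$. The gradient of $\theta\mapsto U_j(X(W\theta))$ is $W\nabla(U_j\circ X)(W\theta)$. The outer factor $W$ is a contraction that fixes $\nabla(U_j\circ x)(\theta)$, so it cannot increase the error. For small $\beta>0$, both the value and the gradient are therefore as accurate as desired in mean square. The product rule with $\zeta$ gives (19). □

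### D. The hard family

**Fact 5** (Hard Family). *There are universal constants $C_0\ge1\ge c_0>0$ with the following property. For all $n\ge8$ and $m\ge1$, there is a finite family of finitely supported distributions on differentiable functions $f$, with means $F$, such that:*

*(i) The gradient $\nabla F$ is $C_0$-Lipschitz and has a root $\theta^\star$ with $\|\theta^\star\|^2=mn$. Both $\langle\nabla F(\theta),\theta-\theta^\star\rangle$ and $\|\nabla F(\theta)\|^2$ are at least $(c_0/n)\|\theta-\theta^\star\|^2$.*

*(ii) For all $\theta$, we have $\|\nabla f(\theta)\|\le\|\theta\|+C_0(m+\sqrt{mn})$ and $\mathbb E\|\nabla f(\theta)-\nabla F(\theta)\|^2\le C_0m^2$.*

*(iii) For every estimator using $N\le mn/8$ samples, there is a member of the family on which, with probability at least $1/2$,*

$$\|\nabla F(\hat\theta)\|^2\ge c_0m\qquad\text{and}\qquad F(\hat\theta)-F^\star\ge c_0mn.$$

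*Proof.* Put $q=1/(mn)$ and apply Fact 4 with $\eta=q/(2\sqrt m)$. Take $m$ copies with independent secrets, indexed by a superscript $i$, and let $F(\theta)=\sum_i\Phi^i(\theta^i)$. The family is indexed by these secrets. Fact 3 gives (i). Integrating (11) along rays shows that each $\Phi^i$ is minimized at its root.

To generate a sample, draw a uniform copy $I\in[m]$, a uniform symbol $s$, and a mask for each copy, all independently given the secrets. Set

$$\tilde f(\theta)=\tfrac12\|\theta\|^2+\sum_{i=1}^m\hat U_1^i(\theta^i)+m\,\hat U_2^I(\theta^I).\tag{22}$$

Only copy $I$ contributes ciphertexts.

The bias $B=F-\mathbb E\tilde f$ satisfies $\|\nabla B\|\le2\eta\sqrt m=q$ everywhere. To remove it, draw an independent $\xi\sim\mathrm{Bernoulli}(q)$ and let

$$f=\tilde f+(\xi/q)B.$$

Then $\mathbb Ef=F$ exactly, and the correction has gradient norm at most 1. Fact 4 gives the first bound in (ii). It also bounds the root-mean-square gradient error by $\eta\sqrt m+Cm+2\sqrt m+1$, which gives the second.

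For (iii), draw the secrets uniformly. With probability at least $1-Nq\ge7/8$, no sample is corrected. It therefore suffices to prove the conclusion with probability $7/8$ for samples of the form (22).

Condition on the estimator's random seed and on the $N$ pairs $(I,s)$. Call a copy *light* if at most $n/4$ samples select it. At least $m/2$ copies are light. For a light copy $i$ and a level $k>n/2$, define the event

$$\mathcal E_{i,k}=\{\|\hat\theta^i\|\le\rho\ \text{ and }\ y_k(\hat\theta^i)\ge1/2\}.$$

First consider a reference experiment in which *all* mask entries are independent $\mathrm{Bernoulli}(\beta)$ variables, independent of the secrets. The samples then depend on the secret of copy $i$ only through its labels at level 1 and the ciphertexts of at most $n/4$ symbols. Since $k>n/2\ge n/4+2$, Fact 2 shows that each tag $\tau(a)$, $a\in A_k$, is uniform given $\hat\theta$. Also,

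$$x_k(a)^2\le\sum_{\ell:\ \ell_0=\tau(a)}\hat\theta^i_k(a,\ell)^2.$$

Consequently $\mathbb E_{\rm ref}[\|x_k\|^2\mid\hat\theta]\le\|\hat\theta^i\|^2/Q$. As $y_k\le2\|x_k\|^2$, Markov's inequality gives $\mathbb P_{\rm ref}(\mathcal E_{i,k})\le4\rho^2/Q$.

Given the secrets, an actual mask is a reference mask conditioned on $A$ specified entries being 1. The likelihood ratio between the two experiments is thus at most $\beta^{-NmA}$. Hence

$$\mathbb P\Big(\bigcup_{i,k}\mathcal E_{i,k}\Big)\le\frac{4mn\rho^2\,\beta^{-m^2nA}}Q.\tag{23}$$

The numerator does not depend on $Q$. Choose $Q$ so that (23) is at most $1/8$.

Outside this union, the last part of Fact 3 applies to every light copy. Summing over copies gives both inequalities in (iii). Averaging over the secrets yields one member of the family with the stated probability. □

### E. Proofs of the theorems

For $\gamma>0$, replace each function in Fact 5 by

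$$f_\gamma(\theta)=(L/C_0)\,\gamma^2f(\theta/\gamma).$$

The mean gradient is now $L$-Lipschitz. Its root has norm $\gamma\sqrt{mn}$, its 1-point monotonicity constant is at least $c_0L/(C_0n)$, and the gradient variance is at most $L^2\gamma^2m^2$. The two lower bounds in (iii) become

$$\|\nabla F_\gamma(\hat\theta)\|^2\ge c_1L^2\gamma^2m,\qquad F_\gamma(\hat\theta)-F_\gamma^\star\ge c_1L\gamma^2mn,\qquad c_1:=c_0/C_0^2.\tag{24}$$

*Proof of Theorem 1.* Let $n=\lfloor\min\{c_0\kappa/C_0,\sqrt N\}\rfloor$.

Suppose $n\ge8$. Set $m=\lceil8N/n\rceil$, so that $n\le m\le9N/n$, and take $\gamma=\sigma/(2m)$. Give every agent independent samples of $-\nabla f_\gamma$. By (ii), these have norm at most $L\|\theta\|+2L\gamma m=L(\|\theta\|+\sigma)$. The root has norm at most $\sigma$, and $c_0L/(C_0n)\ge\mu$. Thus Assumptions 1–3 hold. By (24), the mean-squared residual is at least

$$\frac{c_1L^2\sigma^2}{8m}\ge\frac{c_1L^2\sigma^2n}{72N},$$

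which gives (5).

If $n<8$, the minimum in (5) is $\mathcal O(1/N)$. Take $d=1$ and $G(\theta,o)=L(o-\theta)$, where $o\in\{-\sigma,\sigma\}$ has mean $\pm\sigma/(4\sqrt N)$. The two laws of the $N$ samples have Kullback–Leibler divergence at most $1/4$. Le Cam's two-point bound gives $\mathbb E|\bar G(\hat\theta)|^2\ge cL^2\sigma^2/N$. □

*Proof of Theorem 3.* For (a), take

$$m=\left\lfloor\frac{c_1\nu^2}{16\varepsilon^2}\right\rfloor,\qquad n=\left\lfloor\frac{c_1L^2D^2}{16\varepsilon^2}\right\rfloor,\qquad \gamma^2=\frac{16\varepsilon^2}{c_1L^2m}.$$

The hypothesis on $\varepsilon$ ensures $m\ge1$ and $n\ge8$. The variance is at most $\nu^2$, and the root has norm at most $D$. If $N\le mn/8$, then (24) gives $\mathbb E\|\nabla F_\gamma(\hat\theta)\|\ge2\varepsilon$. This proves (7).

For (b), property (i) and smoothness give $\|\nabla F_\gamma\|^2\ge2(c_1L/n)(F_\gamma-F^\star_\gamma)$. Take $n=\lfloor c_1L/\mu\rfloor\ge8$, $m=\lceil8N/n\rceil\le9N/n$, and $\gamma=\nu/(Lm)$. The PL and variance conditions hold, and

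$$L\gamma^2mn=\frac{\nu^2n}{Lm}=\Theta\left(\frac{L\nu^2}{\mu^2N}\right).$$

Now (24) gives (8). By smoothness, the initial gap is at most $L\gamma^2mn/2$. □

*Proof of Theorem 2.* Each agent uses $2K\sum_jH_j\le R/2+2KJ\le R$ samples.

Consider a step from $\theta$ to $\theta^+$ with batch size $H$. Write $\tilde\theta=\theta+\alpha g$, $e=g-\bar G(\theta)$, and $e'=g'-\bar G(\tilde\theta)$. We have $\|\theta\|\le\sigma$ and $\|\tilde\theta\|\le3\sigma/2$. Since the samples are fresh and independent, both errors are conditionally centered, and

$$\mathbb E\|e\|^2\le\frac{4L^2\sigma^2}{MH},\qquad \mathbb E\|e'\|^2\le\frac{7L^2\sigma^2}{MH}.$$

Projection does not increase the distance to $\theta^\star$. Expanding the square gives

$$\|\theta^+-\theta^\star\|^2\le\|\theta-\theta^\star\|^2+2\alpha\langle g',\tilde\theta-\theta^\star\rangle+\alpha^2\|g'-g\|^2-\alpha^2\|g\|^2.$$

Take expectations, and use (3) together with

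$$\|\tilde\theta-\theta^\star\|^2\ge\tfrac12\|\theta-\theta^\star\|^2-\alpha^2\|g\|^2,\qquad \mathbb E\|g'-g\|^2\le\mathbb E\|e'\|^2+2\mathbb E\|e\|^2+2\alpha^2L^2\,\mathbb E\|g\|^2.$$

The coefficient of $\mathbb E\|g\|^2$ is at most $-3\alpha^2/8$, and $\mathbb E\|g\|^2\ge\mathbb E\|\bar G(\theta)\|^2$. Therefore

$$\mathbb E\|\theta^+-\theta^\star\|^2\le\left(1-\frac1{4\kappa}\right)\mathbb E\|\theta-\theta^\star\|^2-\frac{3\,\mathbb E\|\bar G(\theta)\|^2}{128L^2}+\frac{\sigma^2}{MH}.\tag{25}$$

Let $\Delta_j$ be the mean-squared distance after epoch $j$, and put $\Gamma=K^2\sigma^2/N$. By (4), $\Delta_0\le\sigma^2\le2^{J-1}\Gamma$. If $J\ge2$, then $K\ge12\kappa$, and (25) gives

$$\Delta_j\le\Delta_{j-1}/4+8\cdot2^{J-j}\Gamma.$$

By induction, $\Delta_j\le16\cdot2^{J-j}\Gamma$ for $j\le J-1$. In particular, $\Delta_{J-1}\le32\Gamma$, and this also holds when $J=1$.

The noise terms of the last epoch sum to at most $8\Gamma$. Every iterate of that epoch therefore has mean-squared distance at most $40\Gamma$. Summing (25) over the epoch gives

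$$\mathbb E\|\bar G(\hat\theta)\|^2\le\frac{128L^2}{3K}\cdot40\Gamma=\mathcal O\left(\frac{L^2\sigma^2K}N\right).$$

Substituting the value of $K$ proves (6). □
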